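\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Op}{\mathcal{O}_{\P}}
\newcommand{\op}{o_{\P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title[Volatility with missing data and an unobserved predictor]{Conditional volatility modeling with missing data and an unobserved predictor: sharp thresholds and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

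\begin{document}

\begin{abstract}
This paper studies volatility estimation when each return is missing with a probability, at most $q$, that depends in an unknown way on the whole past, including the missing returns and the latent volatility. For models whose variance reverts linearly to its mean with persistence $\rho>q$, we introduce an imputation from the next observed value that is unbiased under every such mechanism. The resulting estimator attains the minimax rate. This rate is $n^{-1/2}$ if $q<\rho^2$, $(\log n/n)^{1/2}$ if $q=\rho^2$, and $n^{-(1-\log\rho/\log q)}$ if $\rho^2<q<\rho$. If $q>\rho$, the model is not identified. Within the GARCH(1,1) model with martingale difference errors, consistent estimation is always possible, and we find the minimax exponent for the intercept and the persistence at every $q$. For models with several factors and a known transition matrix $F$, the threshold for root-$n$ estimation of the volatility level is $q=(\det F)^2$.
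\end{abstract}
\maketitle

\section{Introduction}

Volatility forecasts are a basic input of risk measurement and pricing, and most of them come from two families of models. In the GARCH family of Engle \cite{Engle} and Bollerslev \cite{Boll}, the conditional variance is a recursive function of past returns. In stochastic volatility (SV) models, it is a latent process with its own shocks. Both families were designed for complete series. Real series have gaps, and these need not be accidental: a trading halt or a recording failure may be more likely after a turbulent period, even one that was itself not recorded.

Djeniah, Chaouch and Bouchentouf \cite{DCB} consider the model $Y_t=m(X_t)+\sqrt{U(X_t)}\,\varepsilon_t$, with an infinite-dimensional predictor and martingale difference errors. Given the past, the response is observed with an unknown probability $\pi(X_t)$ that is bounded away from zero. They compare a simplified estimator of $U$, based on the complete cases, with an imputed one. The particular cases that motivate their model are autoregressions with ARCH errors, in which $X_t$ consists of lagged responses. Their theory, however, requires $X_t$ to be observed at all times, and in an autoregression every missing response is also a missing predictor. In a GARCH model the predictor is the infinite past, so one gap makes it unavailable, and in an SV model it is never seen. For these models, it remains to find out what missing data cost and whether imputation pays.

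The available methods restrict the missingness mechanism. The least squares, indirect inference and simulated likelihood estimators of \cite{BB}, \cite{BGK} and \cite{WCD} treat it as ignorable. Duffie and Glynn \cite{DG} allow a state-dependent sampling intensity of parametric form. Zhang et al.\ \cite{ZTSK} fit SV models together with a parametric or nonparametric logistic model of missingness, and Wu et al.\ \cite{WWW} prove identifiability for a latent-state model with a logistic mechanism. Plevrakis \cite{Ple} estimates linear dynamics censored by known sets. For independent data, Ma et al.\ \cite{Ma} develop a minimax theory in which the mechanism is arbitrary apart from bounds on the observation probability. In their nonparametric classes, the mean cannot be estimated consistently. To our knowledge, no corresponding theory exists for volatility or state-space models.

\subsection{Contributions and organization of the paper}
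We keep the missingness assumption of \cite{DCB}, but let the predictor be the entire, partly hidden, past. Let $q$ bound the conditional probability that a return is missing, and let $\rho$ be the persistence of the variance. Our main finding is that sufficient persistence makes a model of the mechanism unnecessary, and we determine how much is needed.
\begin{itemize}
\item[(a)] In the one-factor class, which contains GARCH(1,1) and linear SV models, root-$n$ estimation is possible if and only if $q<\rho^2$. For $\rho^2\le q<\rho$ we obtain the slower minimax rate up to a constant factor. For $q>\rho$ identification fails, even for stationary ergodic data.
\item[(b)] In the GARCH(1,1) model with coefficients $\alpha,\beta$ and $\rho=\alpha+\beta$, the minimax rate for the intercept and the persistence is $n^{-\max(\gamma_0,\gamma_1)+o(1)}$, where
\begin{equation}\label{gam}
\gamma_0=\frac{\log\beta}{2\log\beta+\log(1-q)},\qquad
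\gamma_1=\min\Big\{\frac12,\Big(1-\frac{\log\rho}{\log q}\Big)_+\Big\}.
\end{equation}
A simplified estimator attains $\gamma_0$, and an imputed estimator attains $\gamma_1$.
\item[(c)] With any finite number of factors and a known transition matrix $F$, the volatility level can be estimated at the root-$n$ rate if $q<(\det F)^2$. It cannot if $q>(\det F)^2$, even in the Gaussian log-SV model.
\end{itemize}

Two of our tools have known antecedents. Martingale identities were used against informative sampling in \cite{DG} and against drop-out in \cite{DFH}. The Lyapunov argument behind the upper bound in (c) comes from control over erasure channels, where the critical loss probability of a single-input system is the inverse squared product of its unstable eigenvalues (see Elia \cite{Elia} and Schenato et al.\ \cite{Sch}). The reduction of the estimation problem to such a system, and the lower bounds, appear to be new.

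Section \ref{setting} describes the models and the mechanism, and Section \ref{est} defines the estimators. Section \ref{main} states the assumptions and results, and Section \ref{disc} discusses their limits. The proofs follow, and the Appendix checks the assumptions on the examples.

\subsection{Notations}
The letters $c$ and $C$ denote positive constants that do not depend on $n$. Convergence in distribution is written $\overset{\mathcal D}{\longrightarrow}$, and $\KL$ is the Kullback--Leibler divergence. The abbreviation w.h.p.\ means with probability tending to one. Except in Theorem \ref{T3} and its corollary, this and the symbols $\Op$, $\op$ are uniform over all models that satisfy the stated assumptions with the same constants. We put $n'=n-\lceil\sqrt n\rceil$ and $\av{y_t}=n^{-1}\sum_{t=2}^{n'}y_t$.

\section{Settings}\label{setting}

\subsection{Model}
Let $(\F_t)_{t\in\mathbb Z}$ be a filtration. It may contain latent variables and unrecorded covariates of any kind, including curves. The return $Y_t$ is $\F_t$-measurable, its conditional variance $U_t>0$ is $\F_{t-1}$-measurable, and
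\begin{equation}\label{model}
Y_t=\sqrt{U_t}\,\varepsilon_t,\qquad \E(U_{t+1}|\F_{t-1})=\omega+\rho U_t,
\end{equation}
where $\E(\varepsilon_t|\F_{t-1})=0$, $\E(\varepsilon_t^2|\F_{t-1})=1$, $\omega>0$ and $0<\rho<1$. This is the one-factor class of Meddahi and Renault \cite{MR}. The parameter of interest is $\theta=(\omega,\rho)^\top$, which determines the long-run variance $\mu=\omega/(1-\rho)$ and the speed of mean reversion. We write
\[
W_t=Y_t^2,\qquad \xi_t=W_t-U_t,\qquad \zeta_t=U_{t+1}-\omega-\rho U_t .
\]

\noindent\textit{Case 1 - GARCH(1,1)}: Here $U_{t+1}=\omega+\alpha W_t+\beta U_t$, so that $\rho=\alpha+\beta$ and $\zeta_t=\alpha\xi_t$. We set $\vartheta=(\omega,\alpha,\beta)$.

\smallskip
\noindent\textit{Case 2 - Regime-switching SV}: At each step, $U_t=U_{t-1}$ with probability $\rho$, and $U_t=U_t^\circ$ otherwise. The $U_t^\circ$ are i.i.d.\ with mean $\mu$, the $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,1)$, and these two sequences and the switching decisions are independent. The field $\F_t$ is generated by the errors up to time $t$, and by the draws and decisions up to time $t+1$.

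\smallskip
We also consider the extension to $d$ factors,
\begin{equation}\label{multi}
\E(W_t|\F_{t-1})=\mu+H^\top X_t,\qquad \E(X_{t+1}|\F_{t-1})=FX_t .
\end{equation}
Here $X_t\in\mathbb R^d$ is latent and $\F_{t-1}$-measurable, and $W_t$ may be any known function of $Y_t$. The spectral radius of $F$ is below one, and $(F,H)$ is observable: no $x\ne0$ satisfies $H^\top F^jx=0$ for all $j\ge0$. An example is the stationary Gaussian log-SV model
\begin{equation}\label{logsv}
Y_t=e^{(\mu+H^\top X_t)/2}\varepsilon_t,\qquad X_t=FX_{t-1}+z_t,\qquad W_t=\log Y_t^2-\E\log\varepsilon_t^2,
\end{equation}
in which the vectors $(\varepsilon_t,z_t)$ are i.i.d.\ $\mathcal N(0,I_{d+1})$.

\subsection{Missing data assumption}
The data are $Z_t=(\delta_t,\delta_tY_t)$, $t=1,\dots,n$, where $\delta_t=1$ when $Y_t$ is observed. Let $(V_t)$ be i.i.d.\ uniform on $[0,1]$ and independent of $\F_\infty$, and let $\G_t=\F_t\vee\sigma(V_s,s\le t)$. Throughout the paper, $q\in(0,1)$ is given, $p=1-q$, and
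\begin{equation}\label{mech}
\delta_t=\ind\{V_t\le\pi_t\},\qquad \pi_t \text{ is $\G_{t-1}$-measurable},\qquad p\le\pi_t\le1 .
\end{equation}
Thus the gaps do not affect the returns, and $\delta_t$ is independent of $Y_t$ given the past. Nothing else is assumed about $\pi_t$. It may vary with $t$ and depend on $U_t$, on the missing returns and on the earlier gaps. Since the conditioning variables are partly hidden, the data are in general not missing at random in the sense of Rubin \cite{Rubin}. For instance, $\delta_{t+1}$ may depend on $\zeta_t$, which biases moment equations restricted to pairs of consecutive observations.

\section{Definition of the estimators}\label{est}

\subsection{Simplified estimator}
In Case 1, a run of $L$ observed returns determines the variance up to a term of order $\beta^L$. We therefore apply least squares to such runs. Let $\ell_n=\exp\{(\log n)^{2/3}\}$ and
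\begin{align*}
\Sc&=\{L<t\le n:\ \delta_{t-j}=1\text{ and }W_{t-j}\le\ell_n\text{ for }3\le j\le L\},\\
\Tc&=\{t\in\Sc:\ \delta_{t-2}=\delta_{t-1}=\delta_t=1,\ W_{t-2}\vee W_{t-1}\le\ell_n^3\}.
\end{align*}
With $M$ as in Section \ref{main}, let $\widehat\vartheta(L)$ minimize
\[
\mathrm{SS}(w,a,b)=\sum_{t\in\Tc}\{W_t-u_t(w,a,b)\}^2,\qquad u_t(w,a,b)=\frac w{1-b}+a\sum_{j=1}^Lb^{j-1}W_{t-j},
\]
over a grid of mesh $1/n$ in $[1/M,M]\times[1/M,1-1/M]^2$. The choice $L=\lfloor\log n/\log p^{-2}\rfloor$ gives a pilot estimate $\widetilde\beta$. The simplified estimator is $\vartheta_{n,0}=\widehat\vartheta(\widehat L)$, with $\widehat L=\lfloor\log n/\log(p^{-1}\widetilde\beta^{-2})\rfloor$.

\subsection{Imputed estimator}
A gap is usually filled by forecasting from the values that precede it. We instead invert the variance equation, starting from the value that ends the gap. For a trial value $(w,r)$ of $\theta$, define backward in time
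\begin{equation}\label{imp}
\widehat W_t=\delta_tW_t+(1-\delta_t)\frac{\widehat W_{t+1}-w}{r}.
\end{equation}
At the true parameter, $\widehat W_t=\mu+\rho^{-(T-t)}(W_T-\mu)$, where $T\ge t$ is the next observation time. The sequence $\rho^{-t}(U_t-\mu)$ is a martingale, and the mechanism merely chooses when to stop it. If $q<\rho$, optional stopping gives $\E(\widehat W_t|\G_{t-1})=U_t$ for every mechanism \eqref{mech}. The price is a weight $\rho^{-j}$ on a gap of length $j$, whose probability is at most $q^j$. This is the origin of the two thresholds $\rho$ and $\rho^2$.

For a level $K>0$, put
\[
e_t(w,r)=\delta_t(\widehat W_{t+1}-w-rW_t),\qquad h_t=\big(1,\ \delta_{t-1}\ind\{W_{t-1}>K\}\big)^\top,\qquad \Psi_n=\av{h_te_t}.
\]
The imputed estimator $\theta_{n,1}=(\omega_{n,1},\rho_{n,1})^\top$ minimizes $|\Psi_n(w,r)|$ over $[0,M+1]\times[r_0,1]$, where $r_0>q$. It is defined arbitrarily if nothing is observed after $n'$, an event of probability at most $q^{\sqrt n}$.

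\subsection{Weighted estimator for several factors}
In model \eqref{multi}, suppose that $F$ and $H$ are known and that $q<(\det F)^2$. Let $\bar F=\mathrm{diag}(1,F)$ and $\bar H=(1,H^\top)^\top$. Choose $\sigma\in(0,1)$ so that $\Gamma=\sigma\bar F$ satisfies $(\det\Gamma)^2=q$, and put $G=\sum_{j\ge0}(\Gamma^\top)^j\bar H\bar H^\top\Gamma^j$. Starting from $x_1=0$, define
\begin{equation}\label{weights}
a_t=\delta_t\big(1-p^{-1}\bar H^\top G^{-1}x_t\big),\qquad \bar F^\top x_{t+1}=x_t+(a_t-1)\bar H,\qquad \widehat\mu_n=\frac1n\sum_{t=1}^na_tW_t .
\end{equation}
The vector $x_t$ records the weight lost in past gaps, which later observations have to make up.

\section{Assumptions and main results}\label{main}

Fix $M>2$. The assumptions below concern only the complete process.
\begin{itemize}
\item[\textbf{(A1)}] $1/M\le\omega\le M$, $\rho\le1-1/M$, and $\E Y_t^4\le M$ for all $t$.
\item[\textbf{(A2)}] $\rho\ge r_0>q$ and, with $\kappa=p^{-3}(1-q/r_0)^{-2}$, almost surely
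\[
\E\big[(U_{t+1}-\kappa\mu)\ind\{W_t>K\}\,\big|\,\F_{t-2}\big]\ge1/M .
\]
\item[\textbf{(A3)}] Case 1 holds with $\alpha,\beta\ge1/M$. Almost surely, $\E(\varepsilon_t^4|\F_{t-1})\le M$ and, for all $w$ and $x>0$,
\[
\P(\varepsilon_t^2\le x\,|\,\F_{t-1})\le M\sqrt x,\qquad \P(|W_t-w|\le x\,|\,\F_{t-1})\le M\sqrt x .
\]
\end{itemize}

Assumption (A1) is a fourth moment condition. Assumption (A2) expresses volatility clustering: a large return announces a large variance. It makes the instrument $h_t$ relevant whatever the mechanism. Assumption (A3) prevents the conditional law of the returns from concentrating near a point. The stationary Gaussian GARCH(1,1) model with a finite fourth moment satisfies (A1) and (A3), and also (A2) if $\rho\ge r_0>q$, once $K$ and then $M$ are large enough (Lemma \ref{Lex}). No mixing is assumed, and stationarity is needed only for asymptotic normality.

\subsection{Asymptotic properties of the simplified estimator}

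\begin{thm}\label{T1}
Under (A1) and (A3), we have $|\vartheta_{n,0}-\vartheta|\le\ell_n^{30}\,n^{-\gamma_0}$ w.h.p., where $\gamma_0$ is given in \eqref{gam}.
\end{thm}

\begin{rem}
Since $\ell_n=n^{o(1)}$ and $\gamma_0>0$, the GARCH parameters can be estimated at a polynomial rate for every $q<1$. But $\gamma_0<1/2$ for every $q>0$, because long runs can be exponentially rare.
\end{rem}

\subsection{Asymptotic properties of the imputed estimator}

\subsubsection{Consistency rate}
Let $k_n=\lceil\log n/\log(1/q)\rceil$ and $\lambda_n^2=n^{-1}\sum_{j=0}^{k_n}(q/\rho^2)^j$. For fixed $\rho$,
\[
\lambda_n\asymp\begin{cases}n^{-1/2}&\text{if }q<\rho^2,\\ (\log n/n)^{1/2}&\text{if }q=\rho^2,\\ n^{-(1-\log\rho/\log q)}&\text{if }\rho^2<q<\rho.\end{cases}
\]

\begin{thm}\label{T2}
Under (A1) and (A2), we have $\theta_{n,1}-\theta=\Op(\lambda_n)$.
\end{thm}

With Gaussian errors, the persistence can be split into $\alpha$ and $\beta$ at no cost in rate.

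\begin{cor}\label{C1}
Suppose in addition that Case 1 holds, with $\varepsilon_t\sim\mathcal N(0,1)$ independent of $\F_{t-1}$. Let $\phi(y)=y\arctan y-y^2/(1+y^2)$. Then
\[
\beta_{n,1}:=\frac{\av{e_t(\theta_{n,1})/(1+W_t)}}{\av{\delta_t\phi(Y_t)}}=\beta+\Op(\lambda_n).
\]
\end{cor}

\subsubsection{Asymptotic distribution and confidence intervals}
Let $g_t=\min\{j\ge1:\delta_{t+j}=1\}$. Put $\widehat v_t=h_te_t(\theta_{n,1})$ for $t\le n'$, and $\widehat v_t=0$ otherwise. Let $\widehat J$ be the Jacobian matrix of $-\Psi_n$ at $\theta_{n,1}$, and set
\[
\widehat\Sigma=\av{\widehat v_t\widehat v_t^\top+\widehat v_t\widehat v_{t+g_t}^\top+\widehat v_{t+g_t}\widehat v_t^\top},\qquad \widehat\Omega=\widehat J^{-1}\widehat\Sigma(\widehat J^{-1})^\top .
\]

\begin{thm}\label{T3}
Assume (A1), (A2), $\rho>r_0$ and $q<\rho^2$, and let $(Y_t,U_t,\delta_t)$ be stationary and ergodic. Then $\widehat\Omega$ converges in probability to a matrix $\Omega$, and
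\[
\sqrt n\,(\theta_{n,1}-\theta)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\Omega).
\]
\end{thm}

Slutsky's lemma then gives intervals that require no estimate of $\pi_t$.

\begin{cor}
Under the conditions of Theorem \ref{T3}, let $a^\top\Omega a>0$, and let $z_{\nu/2}$ be the upper $\nu/2$ quantile of $\mathcal N(0,1)$. The interval $a^\top\theta_{n,1}\pm z_{\nu/2}(a^\top\widehat\Omega a/n)^{1/2}$ covers $a^\top\theta$ with probability tending to $1-\nu$.
\end{cor}

\subsection{Minimax lower bounds}
Fix $q$ and $\rho$, and also $r_0\in(q,\rho]$ when $q<\rho$. Let $\mathcal P$ be the set of models \eqref{model}, \eqref{mech} with this $\rho$ that satisfy (A1), and also (A2) when $q<\rho$. Let $\mathcal P_{\rm G}\subset\mathcal P$ be the subset on which (A3) holds with fixed $\alpha$ and $\beta$. We take $K$, and then $M$, large enough. A sequence $\eta_n$ is called a \emph{lower rate} on a class if, for some $c>0$ and all large $n$,
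\[
\inf_{\widetilde\omega}\ \sup\ \P(|\widetilde\omega-\omega|\ge c\,\eta_n)\ge1/4 .
\]
The infimum is over all estimators and the supremum is over the class. In particular, these estimators may use the value of $\rho$, which $\vartheta_{n,0}$ and $\theta_{n,1}$ do not.

\begin{thm}\label{T4}
\begin{itemize}
\item[(i)] If $q<\rho$, then $\lambda_n$ is a lower rate on $\mathcal P$. It is therefore the minimax rate for $\theta$.
\item[(ii)] If $q=\rho$, then $n^{-\gamma}$ is a lower rate on $\mathcal P$ for every $\gamma>0$.
\item[(iii)] If $q>\rho$, then $\mathcal P$ contains two stationary ergodic models with different values of $\omega$ and the same law of $(Z_t)_{t\in\mathbb Z}$.
\end{itemize}
All three statements already hold within Case 2.
\end{thm}

\begin{thm}\label{T5}
For every $q\in(0,1)$ and every $\gamma>\max(\gamma_0,\gamma_1)$, the sequence $n^{-\gamma}$ is a lower rate on $\mathcal P_{\rm G}$. The minimax exponent for $\theta$ on $\mathcal P_{\rm G}$ is therefore $\max(\gamma_0,\gamma_1)$.
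\end{thm}

\begin{rem}
No procedure has a better exponent than the better of our two estimators, and either of them can be the optimal one. Take $q=0.35$. If $(\alpha,\beta)=(0.08,0.9)$, then $\gamma_0\approx0.16$ and $\gamma_1=1/2$. If $(\alpha,\beta)=(0.3,0.2)$, then $\gamma_0\approx0.44$ and $\gamma_1\approx0.34$.
\end{rem}

\subsection{The threshold for several factors}

\begin{thm}\label{T6}
Let $F$ and $H$ be fixed and known.
\begin{itemize}
\item[(i)] If $q<(\det F)^2$, then $\E(\widehat\mu_n-\mu)^2\le C/n$ in all models \eqref{multi}, \eqref{mech} with $\sup_t\E(W_t^2+|X_t|^2)\le M$.
\item[(ii)] If $q>(\det F)^2$, there is $\gamma<1/2$ such that $n^{-\gamma}$ is a lower rate for estimating $\mu\in[0,1]$ on the class of models \eqref{logsv}, \eqref{mech}.
\end{itemize}
\end{thm}

\begin{rem}
Every factor counts, however small its loading. Two factors with persistences $0.99$ and $0.5$ give a threshold of about $0.245$, against $0.98$ for the first factor alone.
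\end{rem}

\section{Discussion and future work}\label{disc}

When the predictor is hidden, missing data can change the rate of convergence, and the change is governed by the persistence. For the highly persistent one-factor models commonly fitted to daily returns, the condition $q<\rho^2$ is mild. Root-$n$ inference is then possible with no model for the gaps.

Several questions remain open. Theorem \ref{T5} determines the exponent but not the subpolynomial factor, and it concerns $(\omega,\rho)$ only. Its proof uses martingale difference errors, so it does not give the exponent for i.i.d.\ Gaussian errors when $q>\rho^2$. Theorem \ref{T6} does not cover unknown $F$, and it does not give the exact rate at or above the threshold. Our lower bounds use mechanisms that remember earlier gaps, and smaller classes of mechanisms may have other thresholds. Finally, the study is asymptotic, and we have not examined the finite sample choice of $K$ and $r_0$.

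\section*{Proof of main results}
\setcounter{equation}{0}\renewcommand{\theequation}{P.\arabic{equation}}

Let $\Hc_t=\G_t\vee\sigma(V_{t+1})$. Then $\delta_t$ is $\Hc_{t-1}$-measurable and $\delta_t\ge\ind\{V_t\le p\}$. Since $(V_t)$ is independent of $\F_\infty$, conditional laws of the complete process given $\F_t$, $\G_t$ or $\Hc_t$ coincide. In particular, $\xi_t$ and $\zeta_t$ are $(\Hc_t)$-martingale differences, with second moments at most $M$ under (A1). The lower bounds rest on the two-point method.

\begin{lem}[{\cite[Chapter 2]{Tsy}}]\label{LC}
Suppose that two laws of the data are at total variation distance at most $1/2$, which is the case if $\KL\le1/2$. If their parameter values differ by $\eta$, every estimator has error at least $\eta/2$ with probability at least $1/4$ under one of them.
\end{lem}

\begin{lem}\label{LS}
Assume (A1) and (A3). Let $L$ be nonrandom, with $L\ge c\log n$ and $np^L\ge n^c$. Put $\varrho=\beta^L+(np^L)^{-1/2}$. Then $|\widehat\vartheta(L)-\vartheta|\le C\ell_n^{29}\varrho$ w.h.p.
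\end{lem}

\begin{proof}
Write $\ell=\ell_n$ and $\Sc^*=\{t\in\Sc:U_{t-L}\le\ell^2\}$. Note that $L\le C\log n$ and $\{t\in\Sc^*\}\in\G_{t-3}$.

\textit{Study of the selected times.} Let $t\in\Sc\setminus\Sc^*$ and $0\le j<\sqrt{\log n}$. Then $U_{t-L+j}\ge\beta^j\ell^2\ge\ell^{3/2}$, so that $\varepsilon^2_{t-L+j}\le\ell^{-1/2}$. By (A3),
\[
\P(\Sc\ne\Sc^*)\le n(M\ell^{-1/4})^{\sqrt{\log n}}\to0 .
\]
By Markov's inequality, w.h.p.\ at least $n/2$ times $t\in(L,n]$ satisfy $\max_{1\le j\le L}W_{t-j}\le\ell$. Given $\F_\infty$, the number of these times with $V_{t-L},\dots,V_{t-1}\le p$ then has mean at least $np^L/2$, and variance at most $2L$ times its mean. Hence $|\Sc|\ge np^L/4$ w.h.p.

\textit{Study of the quadratic term.} Fix a grid point $\vartheta'=(w,a,b)\ne\vartheta$, put $\Delta=|\vartheta'-\vartheta|$, and write
\[
D_t=u_t(\vartheta')-u_t(\vartheta)=c_0+\sum_{j=1}^Lc_jW_{t-j}.
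\]
Since $c_1=a-\alpha$ and $c_2=a(b-\beta)+\beta c_1$, we have $\sum_{j\ge1}|c_j|\le C(|c_1|+|c_2|)$ and $c\Delta\le\sum_{j\ge0}|c_j|\le C\Delta$.

Condition on $\G_{t-3}$, with $t\in\Sc^*$. Then $U_{t-2}\le C\ell^2$, so $W_{t-2}\vee W_{t-1}\le\ell^3$ outside an event of probability $C/\ell$. Outside a further event of probability $M\ell^{-1/2}$, we also have $|D_t|\ge\Delta\ell^{-11}$, as three cases show.
\begin{itemize}
\item If $|c_1|\ge\Delta\ell^{-10}$, apply (A3) to $W_{t-1}$.
\item If $|c_1|<\Delta\ell^{-10}$ and $|c_2|\ge\Delta\ell^{-5}$, apply (A3) to $W_{t-2}$. This gives $|D_t-c_1W_{t-1}|\ge\Delta\ell^{-6}$, while $|c_1W_{t-1}|\le\Delta\ell^{-7}$.
\item Otherwise, $|c_0|\ge c\Delta$ and $|D_t-c_0|\le C\Delta\ell^{-2}$.
\end{itemize}
Thus $B_t=\ind\{t\in\Tc,\,|D_t|\ge\Delta\ell^{-11}\}$ has conditional mean at least $p^3/2$. Let $c_*=(1-e^{-1})p^3/2$. Along each residue class modulo 3, the exponential of the partial sums of $\ind\{t\in\Sc^*\}(c_*-B_t)$ is a supermartingale. Markov's inequality gives $\sum_tB_t\ge c_*|\Sc^*|-12\log n$, except with probability $3n^{-4}$. The grid has at most $Cn^3$ points. So w.h.p., at all of them,
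\begin{equation}\label{curv}
\sum_{t\in\Tc}D_t^2\ge c\,|\Sc|\,\ell^{-22}\Delta^2 .
\end{equation}

\textit{Study of the cross term.} For $t\in\Tc\cap\Sc^*$, we have $U_t\le C\ell^3$ and $|U_t-u_t(\vartheta)|\le C\beta^L\ell^2$. The sums of $\xi_t$ and of $\xi_tW_{t-j}$ over these times are martingales, whose increments have conditional variance at most $C\ell^{12}$. By Doob's inequality, each exceeds $\ell^72^{i/2}$ in absolute value within its first $2^i$ terms with probability at most $C\ell^{-2}$. A union bound over $i\le1+\log_2n$ and $j\le L$ shows that w.h.p.\ all these sums are bounded by $2\ell^7|\Sc|^{1/2}$. Hence, at all grid points,
\begin{equation}\label{cross}
\Big|\sum_{t\in\Tc}D_t\{W_t-u_t(\vartheta)\}\Big|\le C|\Sc|\,\ell^7\varrho\,\Delta .
\end{equation}

The grid point nearest to $\vartheta$ has $\Delta\le C\varrho$, and always $|D_t|\le C\ell^3\Delta$ on $\Tc$. By \eqref{cross}, its criterion exceeds $\mathrm{SS}(\vartheta)$ by at most $C|\Sc|\ell^7\varrho^2$. The same bound then holds at the minimizer. There, \eqref{curv} and \eqref{cross} give $\ell^{-22}\Delta^2\le C\ell^7\varrho(\Delta+\varrho)$, which proves the lemma.
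\end{proof}

\subsection*{Proof of Theorem \ref{T1}}
Lemma \ref{LS} gives $|\widetilde\beta-\beta|\le n^{-c}$ w.h.p. Then $\widehat L$ is within one of $\lfloor\log n/\log(p^{-1}\beta^{-2})\rfloor$. For each of these three values of $L$, both $\beta^L$ and $(np^L)^{-1/2}$ are of order $n^{-\gamma_0}$. It remains to apply Lemma \ref{LS} to each of them. \qed

\medskip
We turn to the imputed estimator. For $j\ge0$, let $I_{t,j}=\delta_t\ind\{g_t>j\}$. This variable is $\Hc_{t+j-1}$-measurable, and
\begin{equation}\label{dom}
I_{t,j}\le\bar I_{t,j}:=\ind\{V_{t+1},\dots,V_{t+j}>p\},\qquad \E(\bar I_{t,j}|\F_\infty)=q^j .
\end{equation}
If $\delta_t=1$ and $g_t=g$, then \eqref{imp} gives $e_t(w,r)=r^{1-g}W_{t+g}-rW_t-w\sum_{j=0}^{g-1}r^{-j}$. Moreover, $r^{1-g}U_{t+g}-rU_t=\sum_{j=0}^{g-1}r^{-j}(U_{t+j+1}-rU_{t+j})$. Therefore
\begin{equation}\label{dec}
e_t(w,r)=\sum_{j\ge0}r^{-j}I_{t,j}\big\{(\omega-w)+(\rho-r)U_{t+j}+\zeta_{t+j}+\delta_{t+j+1}\xi_{t+j+1}\big\}-r\delta_t\xi_t .
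\end{equation}
It follows that
\begin{equation}\label{psi}
\Psi_n(w,r)=J_n(r)\big(\theta-(w,r)^\top\big)+N_n(r),
\end{equation}
where $J_n(r)=\sum_{j\ge0}r^{-j}\av{I_{t,j}h_t(1,U_{t+j})}$ and $N_n(r)=\sum_{j\ge-1}r^{-j}N_{n,j}$, with
\[
N_{n,-1}=-\av{h_t\delta_t\xi_t},\qquad N_{n,j}=\av{h_tI_{t,j}(\zeta_{t+j}+\delta_{t+j+1}\xi_{t+j+1})}\quad(j\ge0).
\]

\begin{lem}\label{LI}
Assume (A1) and (A2). With suprema taken over $r\in[r_0,1]$,
\begin{itemize}
\item[(i)] $\sup|N_n'(r)|=\op(1)$;
\item[(ii)] $N_n(\rho)=\Op(\lambda_n)$;
\item[(iii)] $\sup\big(\|J_n(r)\|+\|J_n'(r)\|+\|J_n(r)^{-1}\|\big)=\Op(1)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Use \eqref{dom} once with the triangle inequality and once with the orthogonality of martingale differences. This gives $\E|N_{n,j}|\le C\min\{q^j,(q^j/n)^{1/2}\}$. As $q<r_0$, dominated convergence yields $\sum_j|j|r_0^{-j-1}\E|N_{n,j}|\to0$.

(ii) Let $k=k_n+i$, with $i$ fixed. Outside an event of probability $nq^k\le q^i$, all the $N_{n,j}$ with $j\ge k$ vanish. In $\sum_{0\le j<k}\rho^{-j}N_{n,j}$, collect the terms that contain a given $\zeta_s$. Its coefficient is $\Hc_{s-1}$-measurable, and at most one pair $(t,j)$ contributes to it. The same holds for $\xi_s$. By orthogonality and \eqref{dom},
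\[
\E\Big|\sum_{j=-1}^{k-1}\rho^{-j}N_{n,j}\Big|^2\le\frac Cn\sum_{j=0}^{k-1}(q/\rho^2)^j\le C_i\lambda_n^2 .
\]
Since $i$ is arbitrary, (ii) follows.

(iii) The bounds on $J_n$ and $J_n'$ follow from \eqref{dom} by taking expectations. It remains to bound the determinant from below. Let $y_t$ be $\F_\infty$-measurable and bounded in $L^2$, and let $\chi_t$ be a fixed bounded function of $(V_{t-1},\dots,V_{t+j})$. A conditional variance computation gives $\av{\chi_ty_t}=\E(\chi_0)\av{y_t}+\op(1)$. Summing the definition of $\zeta_t$ gives $\av{U_{t+j}}=\mu+\op(1)$ for each $j$. Also, the terms with $j>j_0$ contribute at most $C(q/r_0)^{j_0}$ in expectation.

All terms of $J_n(r)$ are nonnegative. We bound the diagonal entries below by their terms $j=0$, using $\delta_t\ge\ind\{V_t\le p\}$. We bound the other entries above by \eqref{dom}. With $b_t=\ind\{W_{t-1}>K\}$, uniformly in $r$ and up to $\op(1)$,
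\[
J_{11}\ge p,\qquad J_{22}\ge p^2\av{b_tU_t},\qquad J_{12}\le\frac\mu{1-q/r_0},\qquad J_{21}\le\frac{\av{b_t}}{1-q/r_0}.
\]
Hence $\inf_r\det J_n(r)\ge p^3\av{b_t(U_t-\kappa\mu)}-\op(1)$. The summands are $\F_{t-1}$-measurable and bounded in $L^2$. By (A2), their conditional means given $\F_{t-3}$ are at least $1/M$. After centering at these means, they are orthogonal at lags two and more. Thus $\inf_r\det J_n(r)\ge p^3/M-\op(1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{T2}}
By definition, $|\Psi_n(\theta_{n,1})|\le|\Psi_n(\theta)|=|N_n(\rho)|$. Together with \eqref{psi}, this gives
\[
|J_n(\rho_{n,1})(\theta_{n,1}-\theta)|\le2|N_n(\rho)|+\sup_r|N_n'(r)|\,|\theta_{n,1}-\theta| .
\]
By Lemma \ref{LI}, $|\theta_{n,1}-\theta|\le\Op(\lambda_n)+\op(1)|\theta_{n,1}-\theta|$, and the theorem follows. \qed

\subsection*{Proof of Corollary \ref{C1}}
By \eqref{dom} and \eqref{dec}, the Lipschitz constant of $e_t$ has bounded mean. Replacing $\theta_{n,1}$ by $\theta$ thus changes the numerator by $\Op(\lambda_n)$. Since $\zeta_t=\alpha\xi_t$, formula \eqref{dec} writes $e_t(\theta)$ as $-\beta\delta_t\xi_t$ plus terms in $\zeta_s$ and $\xi_s$ with $s>t$. For these terms the weight $1/(1+W_t)$ is predictable, so they contribute $\Op(\lambda_n)$, as in Lemma \ref{LI}(ii).

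Gaussian integration by parts gives $\E(Y_t\arctan Y_t|\Hc_{t-1})=U_t\,\E\{(1+W_t)^{-1}|\Hc_{t-1}\}$. Hence $\delta_t\{\xi_t/(1+W_t)+\phi(Y_t)\}$ is a martingale difference bounded in $L^2$. The numerator therefore equals $\beta\av{\delta_t\phi(Y_t)}+\Op(\lambda_n)$. Finally, $\phi(y)$ increases strictly with $|y|$ from $\phi(0)=0$, and $U_t\ge1/M$. So $\av{\delta_t\phi(Y_t)}\ge p\,\E\phi(\varepsilon_0/\sqrt M)-\op(1)$, which concludes the proof. \qed

\subsection*{Proof of Theorem \ref{T3}}
By the ergodic theorem and Lemma \ref{LI}(iii), $J_n(\rho)$ and $J_n(\rho_{n,1})$ converge in probability to the same invertible matrix $J$. Differentiating \eqref{psi} shows that $\widehat J\to J$ as well. The point $\theta^*=\theta+J_n(\rho)^{-1}N_n(\rho)$ lies in the parameter set w.h.p., and $\Psi_n(\theta^*)=\op(n^{-1/2})$ by Lemma \ref{LI}. Hence $\Psi_n(\theta_{n,1})=\op(n^{-1/2})$, and \eqref{psi} gives
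\[
\theta_{n,1}-\theta=J^{-1}N_n(\rho)+\op(n^{-1/2}).
\]
Put $A_s=\sum_{j\ge0}\rho^{-j}h_{s-j}I_{s-j,j}$ and $m_s=A_s\zeta_s+(A_{s-1}-\rho h_s)\delta_s\xi_s$. As $q<\rho^2$, the $m_s$ are stationary ergodic martingale differences in $L^2$. The difference $nN_n(\rho)-\sum_{s=2}^{n'}m_s$ consists of boundary terms, with total $L^2$ norm at most $C\sum_j(j+1)(\sqrt q/\rho)^j$. The central limit theorem for such sequences \cite{Bil} gives the stated limit, with $\Omega=J^{-1}\Sigma(J^{-1})^\top$ and $\Sigma=\lim n\,\mathrm{var}\,N_n(\rho)$.

It remains to show that $\widehat\Sigma\to\Sigma$. We have $N_n(\rho)=\av{v_t}$, where $v_t=h_te_t(\theta)$, and $\E(v_s|\Hc_{s-1})=0$ by \eqref{dec}. The variable $v_t\ind\{t+g_t<s\}$ is $\Hc_{s-1}$-measurable, and $v_s=0$ for $t<s<t+g_t$. Stationarity gives $\E\delta_0|v_{g_0}|^2\le\E|v_0|^2$. Consequently,
\[
\Sigma=\E\big(v_0v_0^\top+v_0v_{g_0}^\top+v_{g_0}v_0^\top\big).
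\]
On a neighborhood of $\theta$ where $r$ stays above a constant larger than $\sqrt q$, the Lipschitz constant of $e_t$ is square integrable. Thus $\av{|\widehat v_t-v_t|^2}=\op(1)$. The map $t\mapsto t+g_t$ is injective on the observation times, so the Cauchy--Schwarz inequality and the ergodic theorem give $\widehat\Sigma\to\Sigma$. \qed

\medskip
The next lemma hides a change of $\omega$ inside the gaps. In it, $s_j$ measures the discrepancy stored after $j$ missing values, and $o_j$ measures the discrepancy revealed by an observation made $j$ steps after the previous one. For $|x|\le1/2$, let
\[
\nu_x(du)=\{1+x\psi(u)\}e^{-u}du,\qquad \psi(u)=1-2e^{-u},\qquad u>0 .
\]
This is a probability law with mean $1+x/2$, and $|\psi|\le1$.

\begin{lem}\label{LH}
Let $\eta>0$, $s_0=0$ and $q_j=q(1-b_j)$, with $b_j\in(0,1)$. Suppose that, for all $j\ge1$,
\begin{equation}\label{bal}
q_js_j+(1-q_j)o_j=\rho s_{j-1}+\eta,\qquad \max(\eta,|s_{j-1}|,|s_j|,|o_j|)\le b_j/4 .
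\end{equation}
Then there are two stationary ergodic models of Case 2 satisfying \eqref{mech}, with $U_t^\circ\sim\nu_0$ and $U_t^\circ\sim\nu_\eta$, whose laws $P_0$ and $P_1$ of the data satisfy $\KL(P_1\|P_0)\le Cn\sum_jq^jo_j^2$.
\end{lem}

\begin{proof}
Put $x_j(0)=s_j-\rho s_{j-1}$ and $x_j(1)=o_j-\rho s_{j-1}$. Both are at most $b_j/2$ in absolute value, and \eqref{bal} gives
\begin{equation}\label{mix}
q_j\nu_{x_j(0)}+(1-q_j)\nu_{x_j(1)}=\nu_\eta .
\end{equation}
Let $j_t=t-\max\{s<t:\delta_s=1\}$. When $j_t=j$, set $1-\pi_t=q_j$ in the first model, and in the second set
\[
1-\pi_t=q_j\,\frac{1+x_j(0)\psi(U_t^\circ)}{1+\eta\psi(U_t^\circ)}\le q\,\frac{(1-b_j)(1+b_j/2)}{1-b_j/2}\le q .
\]
Since $V_t\le p$ forces $\delta_t=1$, each recursion has a unique solution on $\mathbb Z$. This solution is a causal function of an i.i.d.\ sequence, so both models are stationary and ergodic.

By \eqref{mix}, one step of the second model can be generated in the opposite order. First draw $\delta_t=0$ with probability $q_{j_t}$, and then draw $U_t^\circ\sim\nu_{y_t}$, where $y_t=x_{j_t}(\delta_t)$. The pattern $(\delta_t)$ thus has the same law in both models. Given the pattern, the $U_t^\circ$ of the second model are independent with laws $\nu_{y_t}$.

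Reveal the whole pattern, and the values of $U_t$ at the observation times in $[1,n]$. This can only increase the divergence. Given the pattern, these values form a Markov chain. If $t$ and $t+j$ are successive observation times, then $\sum_{i=1}^j\rho^{j-i}y_{t+i}=o_j$ by telescoping. The transition law from $t$ to $t+j$ in the second model is therefore
\[
\rho^j\,\mathrm{Dirac}(U_t)+(1-\rho^j)\nu_0+(1-\rho)\,o_j\,\psi\nu_0 .
\]
In the first model the last term is absent. The $\chi^2$ divergence between the two, and hence the $\KL$ divergence, is at most $o_j^2$.

Put $O_t=\delta_to_{j_t}$. At the first observation time $t\ge1$, the two laws of $U_t$ are $\nu_0$ and $\nu_y$, with $y=(1-\rho)\sum_{s\le t}\rho^{t-s}O_s$. Their divergence is at most $y^2\le O_t^2+\sum_{s\le0}\rho^{-s}O_s^2$. By the chain rule, $\KL(P_1\|P_0)\le(n+C)\E O_0^2$. We conclude with $\P(j_0=j)\le q^{j-1}$.
\end{proof}

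\subsection*{Proof of Theorem \ref{T4}}
The two models of Lemma \ref{LH} belong to $\mathcal P$ by Lemma \ref{Lex}, and their values of $\omega$ differ by $(1-\rho)\eta/2$.

\textbf{Proof of part (i).} Let $k\ge1$ and $b_j=\frac12(1-q/\rho)(q/\rho)^{(k-j)_+}$, so that $\prod_{j\le k}(1-b_j)\ge1/2$. Define $s_0^*=0$ and $q_js_j^*=\rho s_{j-1}^*+\eta$. Then
\[
0\le s_j^*\le\frac{2\eta}{\rho-q}(\rho/q)^j,\qquad j\le k .
\]
Take $\tau_j\in[0,1]$ with $\tau_0=1$ and $\tau_j=0$ for $j\ge k$, and put $s_j=\tau_js_j^*$. The equation in \eqref{bal} holds with
\[
(1-q_j)o_j=\rho(\tau_{j-1}-\tau_j)s_{j-1}^*+(1-\tau_j)\eta .
\]
The inequality in \eqref{bal} holds if $\eta\le c_0(q/\rho)^k$, where $c_0$ depends only on $q$ and $\rho$. In that case,
\[
\KL(P_1\|P_0)\le Cn\eta^2\sum_{j\ge1}\big\{(\tau_{j-1}-\tau_j)^2(\rho^2/q)^j+(1-\tau_j)^2q^j\big\}.
\]
We choose $k$ and $(\tau_j)$ according to the regime.
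\begin{itemize}
\item If $q<\rho^2$, take $k=1$. The sum is a constant.
\item If $q=\rho^2$, take $k=\lfloor k_n/2\rfloor$ and $\tau_j=(1-j/k)_+$. The sum is at most $C/\log n$, and $(q/\rho)^k\asymp n^{-1/4}$.
\item If $q>\rho^2$, take $k=k_n$ and $\tau_j=\ind\{j<k\}$. The sum is at most $C(\rho^2/q)^k$, and $(q/\rho)^k\asymp\lambda_n$.
\end{itemize}
In each case, $\eta=c\lambda_n$ is admissible for small $c$ and large $n$, and it gives $\KL\le Cc^2\le1/2$. Lemma \ref{LC} concludes.

\textbf{Proof of part (ii).} A mechanism that satisfies \eqref{mech} for some $q'<q$ also satisfies it for $q$. Use the models of part (i), with $q'$ close enough to $\rho$.

\textbf{Proof of part (iii).} Take $q_j=q'\in(\rho,q)$ and $o_j=0$ for all $j$. The equation in \eqref{bal} then defines $s_j$, and $0\le s_j\le\eta/(q'-\rho)$. The inequality holds for a small fixed $\eta$. Lemma \ref{LH} gives $P_0=P_1$ for every $n$, and stationarity extends the equality to the whole process. \qed

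\subsection*{Proof of Theorem \ref{T5}}
Let $\eta=n^{-\gamma}$ and $\Lambda=16\log n$. Take independent standard exponential variables $E_t$ and standard Laplace variables $S_t$, and put
\begin{equation}\label{noise}
\xi_t=(E_t-1)/8+\Lambda^{-1}S_t\ind\{|S_t|\le\Lambda/8\}\ \ge\ -1/4 .
\end{equation}
For $\omega\in\{1,1+\eta\}$, let $(U_t)$ be the stationary solution of $U_{t+1}=\omega+\rho U_t+\alpha\xi_t$. Then $U_t\ge3/4$ and $W_t:=U_t+\xi_t\ge2U_t/3$. Set $Y_t=\pm\sqrt{W_t}$, with independent fair signs. These are GARCH models, and they satisfy the assumptions by Lemma \ref{Lex}. The signs carry no information, so we take $Z_t=(\delta_t,\delta_tW_t)$.

Our mechanisms will be fixed functions of $U_t$ and $Z_1,\dots,Z_{t-1}$, with values in $[p,1]$. Deleting the indicator in \eqref{noise} for $0\le t\le n$ then changes each law of the data by at most $(n+1)/n^2$ in total variation. We work with these modified models, in which $U_t$ and $W_t$ are real valued. Now $\xi_t$ has a positive density $\varphi$, and $\log\varphi$ is $\Lambda$-Lipschitz, because this property of the Laplace density is preserved by convolution.

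If $q>\rho^2$, choose $q'\in(\rho^2,q)$ so that the exponents $\gamma_0'$ and $\gamma_1'$, given by \eqref{gam} at $q'$, are both below $\gamma$. Put $p'=1-q'$ and
\[
L=\Big\lceil\frac{\gamma_0'\log n}{\log(1/\beta)}\Big\rceil,\qquad k=\Big\lceil\frac{\log(n\log n)}{\log(1/q')}\Big\rceil,\qquad \chi_t=\ind\{t\ge L,\ \delta_{t-L+1}=\dots=\delta_t=1\}.
\]
These choices give
\begin{equation}\label{small}
\Lambda^2\eta^2n(p')^L\to0,\quad \Lambda\eta\beta^{-L}\to0,\quad \Lambda\eta k\max\{1,(\rho/q')^k\}\to0,\quad n(q')^k\to0 .
\end{equation}
If $q\le\rho^2$, simply put $p'=p$ and $\chi_t\equiv1$.

Let $P_0$ be the law of the data when $\omega=1$ and $\pi_t=p'$. Let $Q$ be an auxiliary law, under which $\pi_t=p'$, the variable $U_1$ is distributed as for $\omega=1+\eta$, and
\[
U_{t+1}=1+\eta\chi_t+\alpha W_t+\beta U_t .
\]

\textit{Comparison of $Q$ with $P_0$.} Reveal the pattern, the noise up to time $0$ and all the $W_t$. Given the first two and $W_1,\dots,W_{t-1}$, the two densities of $W_t$ are translates of $\varphi$ at distance $\Delta_t$. Here $\Delta_1=\eta/(1-\rho)$ and $\Delta_{t+1}=\beta\Delta_t+\eta\chi_t$. Two densities whose log-ratio is bounded by $x\le1$ have $\KL\le(e^x-1)^2\le3x^2$. Hence
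\[
\KL(Q\|P_0)\le3\Lambda^2\sum_{t\le n}\E\Delta_t^2\le C\Lambda^2\eta^2\Big(1+\sum_{t\le n}\E\chi_t\Big)\to0 .
\]
The limit follows from \eqref{small} if $q>\rho^2$, and from $\gamma>1/2$ otherwise. In the latter case $Q$ is itself the model with $\omega=1+\eta$, and Lemma \ref{LC} concludes. Assume from now on that $q>\rho^2$.

\textit{Study of the filter.} Let $f_t$ be the density of $U_t$ given $Z_1,\dots,Z_{t-1}$ under $Q$, and let $\Lambda_t$ be the Lipschitz constant of $\log f_t$. If $t=1$ or $\delta_{t-1}=0$, then $U_t$ contains the independent summand $\alpha\xi_{t-1}$, so $\Lambda_t\le\Lambda/\alpha$. If $\delta_t=1$, the posterior density of $U_t$ is proportional to $f_t(u)\varphi(W_t-u)$, and $U_{t+1}$ is an affine function of $U_t$ with slope $\beta$. So $\Lambda_{t+1}\le(\Lambda_t+\Lambda)/\beta$. In particular,
\begin{equation}\label{lip}
\Lambda_{t+1}\le C\Lambda\beta^{-L}\quad\text{whenever }\chi_t=0 .
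\end{equation}

\textit{Construction of the mechanism.} We define a law $P_1$ with $\omega=1+\eta$ recursively. Let $\tilde f_t$ be the density of $U_t$ given $Z_1,\dots,Z_{t-1}$ under $P_1$. Until $k$ consecutive values have been missing, put
\[
\pi_t=p'f_t(U_t)/\tilde f_t(U_t),
\]
and put $\pi_t=p'$ afterwards. We prove by induction that, until then, $\pi_t\in[p,1]$ and there is a finite representation
\begin{equation}\label{rep}
\tilde f_t-f_t=\sum_ic_i\{f_t(\cdot-a_i)-f_t(\cdot-b_i)\},\qquad a_i,b_i\in\Big[0,\frac\eta{1-\rho}\Big],\qquad \sum_i|c_i||a_i-b_i|\le s_t .
\end{equation}
Here $s_1=0$, and $s_{t+1}$ equals $\eta(1-\chi_t)$ if $\delta_t=1$ and $\eta+\rho s_t/q'$ if $\delta_t=0$.

We have $\tilde f_1=f_1$. Suppose that \eqref{rep} holds at time $t$. Then
\[
\sup|\tilde f_t/f_t-1|\le\Lambda_ts_t\exp\{\Lambda_t\eta/(1-\rho)\}.
\]
If $s_t\ne0$, there are two possibilities. If $\delta_{t-1}=1$, then $s_t=\eta$ and \eqref{lip} applies. If $\delta_{t-1}=0$, then $\Lambda_t\le\Lambda/\alpha$ and $s_t\le\eta(k+1)\max\{1,(\rho/q')^k\}$. By \eqref{small}, the bound tends to zero in both cases, uniformly in $t$ and in the observed past. As $p<p'<1$, we get $\pi_t\in[p,1]$ for large $n$.

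If $\delta_t=1$, the density of $U_t$ given this event and the observed past is $f_t$ under both laws. The posteriors after seeing $W_t$ also agree, so $\tilde f_{t+1}=f_{t+1}(\cdot-\eta(1-\chi_t))$. If $\delta_t=0$, the posterior under $P_1$ is $f_t+(\tilde f_t-f_t)/q'$. The transition of $P_1$ is linear and maps $f_t(\cdot-a)$ to $f_{t+1}(\cdot-\eta-\rho a)$, and $a\mapsto\eta+\rho a$ preserves the interval in \eqref{rep}. In both cases \eqref{rep} holds at time $t+1$.

By construction, $\P(\delta_t=1,U_t\in du\,|\,Z_1,\dots,Z_{t-1})=p'f_t(u)du$ under both $P_1$ and $Q$. So $Z_t$ has the same conditional law under both, until a gap of length $k$ occurs. Their total variation distance is therefore at most $n(q')^k\to0$. Hence the distance between $P_1$ and $P_0$ tends to zero, and Lemma \ref{LC} gives the lower rate. The matching upper bound is given by Theorems \ref{T1} and \ref{T2}. \qed

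\begin{lem}\label{LG}
Let $\Gamma$ have spectral radius below one, and let $(\Gamma,H)$ be observable. Then $G=\sum_{j\ge0}(\Gamma^\top)^jHH^\top\Gamma^j$ is positive definite, and
\[
\Gamma^\top G\Gamma=G-HH^\top,\qquad H^\top G^{-1}H=1-(\det\Gamma)^2 .
\]
\end{lem}

\begin{proof}
Positive definiteness is a restatement of observability. The first identity follows by shifting the index of summation, and the second by taking determinants in the first.
\end{proof}

\subsection*{Proof of Theorem \ref{T6}}
\textbf{Proof of part (i).} Since $F^j\to0$, the pair $(\bar F,\bar H)$ is observable. Write $\|x\|^2=x^\top G^{-1}x$. Lemma \ref{LG} and the Sherman--Morrison formula give $\|\bar H\|^2=p$ and
\[
\|(\Gamma^\top)^{-1}y\|^2=y^\top(G-\bar H\bar H^\top)^{-1}y=\|y\|^2+(\bar H^\top G^{-1}y)^2/q .
\]
Let $s_t=\bar H^\top G^{-1}x_t$ and $y_t=x_t-\delta_ts_t\bar H/p$. Then \eqref{weights} reads $x_{t+1}=\sigma(\Gamma^\top)^{-1}\{y_t-(1-\delta_t)\bar H\}$, and
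\[
\|(\Gamma^\top)^{-1}y_t\|^2=\|x_t\|^2+s_t^2\Big(\frac{1-\delta_t}q-\frac{\delta_t}p\Big).
\]
Given $\F_\infty$ and $(V_s)_{s<t}$, the last bracket has nonpositive mean, because $\pi_t\ge p$. By Minkowski's inequality, $R_t=\{\E(\|x_t\|^2|\F_\infty)\}^{1/2}$ satisfies $R_{t+1}\le\sigma R_t+C$. Hence $\E(|x_t|^2+a_t^2\,|\,\F_\infty)\le C$ for all $t$.

Put $\bar X_t=(\mu,X_t^\top)^\top$, $\bar\xi_t=W_t-\bar H^\top\bar X_t$ and $\bar\zeta_t=\bar X_{t+1}-\bar F\bar X_t$. Summation by parts in \eqref{weights} gives
\[
n(\widehat\mu_n-\mu)=\sum_{t=1}^nH^\top X_t+\sum_{t=1}^na_t\bar\xi_t-\sum_{t=1}^nx_{t+1}^\top\bar\zeta_t+x_{n+1}^\top\bar X_{n+1}.
\]
The variables $a_t$ and $x_{t+1}$ are $\Hc_{t-1}$-measurable, so the second and third sums are martingales. Up to two boundary terms, $(I-F)\sum_tX_t$ is also a martingale. By the conditional bound above, each of the four terms has second moment at most $Cn$.

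\textbf{Proof of part (ii).} Choose $q'\in((\det F)^2,q)$ and put $p'=1-q'$. Choose $\sigma<1$, larger than the spectral radius of $F$, such that $\Gamma=F/\sigma$ has $\Delta:=(\det\Gamma)^2\le q'$. Let $G$ be the matrix of Lemma \ref{LG} for $(\Gamma,H)$, and put
\[
|x|_G^2=x^\top Gx,\qquad b=\frac{G^{-1}H}{1-\Delta},\qquad \chi_t=\frac{\delta_t-p'}{q'} .
\]
Then $H^\top b=1$ and $|b|_G^2=1/(1-\Delta)$. Let the $\delta_t$ be i.i.d.\ Bernoulli$(p')$. Starting from $D_0=0$, define
\[
v_t=-(\eta+H^\top FD_{t-1})\,b,\qquad D_t=FD_{t-1}+\chi_tv_t .
\]
When $\delta_t=1$, we have $\chi_t=1$ and therefore $\eta+H^\top D_t=0$.

We first bound $v_t$. We have $FD_t=T_tFD_{t-1}-\eta\chi_tFb$, where $T_t=F(I-\chi_tbH^\top)$. Since $\E\chi_t=0$, $\E\chi_t^2=p'/q'$ and $\E(1-\chi_t)^2=1/q'$, Lemma \ref{LG} gives
\[
\sigma^{-2}\,\E|T_ty|_G^2=|y|_G^2+\frac{(H^\top y)^2}{q'}\Big(\frac{p'}{1-\Delta}-1\Big)\le|y|_G^2 .
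\]
The matrix $T_t$ takes only two values. By compactness of the unit sphere, there are $m\in(2,4]$ and $\sigma'<1$ such that $(\E|T_ty|_G^m)^{1/m}\le\sigma'|y|_G$ for all $y$. As $T_t$ is independent of $D_{t-1}$, Minkowski's inequality yields $\E|v_t|^m\le C\eta^m$.

Let $Q$ be the law under which $\mu=\eta$, the pattern is as above, $X_0$ has its stationary law, and the $z_t$, $t\ge1$, are independent $\mathcal N(\chi_tv_t,I)$ given the pattern. Under $Q$, the process $X_t-D_t$ is the stationary Gaussian autoregression, independent of the pattern. At the observation times, $\eta+H^\top X_t=H^\top(X_t-D_t)$. The data thus have exactly the same law as in model \eqref{logsv} with $\mu=0$ and $\pi_t=p'$.

Let $P_1$ be model \eqref{logsv} with $\mu=\eta$, where $\pi_t$ is the projection of $\pi_t^Q=Q(\delta_t=1\,|\,z_t,\delta_1,\dots,\delta_{t-1})$ onto $[p,(1+p')/2]$. This mechanism satisfies \eqref{mech}, since $z_t$ is $\F_{t-1}$-measurable. We apply the chain rule to the complete data. Given the past, with $v=v_t$, step $t$ contributes two terms.
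\begin{itemize}
\item The first is the divergence of the mixture law of $z_t$ from $\mathcal N(0,I)$. It is at most $C|v|^2$ by convexity. It is also at most the $\chi^2$ divergence $\E\exp(\chi_1\chi_2|v|^2)-1$, which is at most $C|v|^4$ for $|v|\le1$ because $\E\chi_1=0$.
\item The second is the mean divergence of Bernoulli$(\pi_t^Q)$ from Bernoulli$(\pi_t)$. The integrand is bounded. The logits of $\pi_t^Q$ and $p'$ differ by at most $C(|v^\top z_t|+|v|^2)$, so the integrand vanishes unless $|v^\top z_t|+|v|^2\ge c$. This event has probability at most $C\min(1,|v|^4)$.
\end{itemize}
Both terms are at most $C|v|^m$, so $\KL(Q\|P_1)\le Cn\eta^m$. Lemma \ref{LC} with $\eta=cn^{-1/m}$ proves the claim, with $\gamma=1/m$. \qed

\section*{Appendix}

\begin{lem}\label{Lex}
For $K$ large enough, and then $M$ large enough, the following models satisfy (A1), and also (A2) when $\rho\ge r_0>q$:
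\begin{itemize}
\item[(i)] the stationary Case 1, with $\alpha,\beta>0$ and i.i.d.\ errors that have a bounded density, unbounded support and $\E(\alpha\varepsilon_t^2+\beta)^2<1$;
\item[(ii)] the GARCH models defined by \eqref{noise}, uniformly in $n$;
\item[(iii)] the stationary Case 2 with $U_t^\circ\sim\nu_x$, uniformly in $|x|\le1/2$.
\end{itemize}
The models in (i) and (ii) also satisfy (A3).
\end{lem}

\begin{proof}
In (i), the fourth moment is finite by Minkowski's inequality applied to $U_{t+1}=\omega+(\alpha\varepsilon_t^2+\beta)U_t$. In (ii) and (iii) it is clearly bounded. This gives (A1).

For (A3) in (i), the set $\{e:|U_te^2-w|\le x\}$ has length at most $2\sqrt{2x/\omega}$, and the error density is bounded. In (ii), we have $\varepsilon_t^2\ge2/3$ and $U_t\ge3/4$, and $\xi_t$ has bounded variance and a density bounded by $8$.

For (A2) in (i) and (ii), note that $U_{t+1}>\alpha K$ when $W_t>K$. Take $K$ with $\alpha K\ge\kappa\mu+1$. It then suffices to bound $\P(W_t>K|\F_{t-1})$ from below. This probability is at least $\P(\varepsilon_0^2>K/\omega)$ in (i), and at least $e^{-2-8K}$ in (ii).

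In (iii), let $\Phi(y)=\P(\varepsilon_0^2>y)$ and $u=2\kappa/\rho$. Given $\F_{t-1}$, the variable in (A2) has mean $(\omega+\rho U_t-\kappa\mu)\Phi(K/U_t)$. Since $\mu\le2$, this is always at least $-2\kappa\Phi(K/u)$, and it is at least $2\kappa\Phi(K/(2u))$ when $U_t\ge2u$. Given $\F_{t-2}$, the latter event has probability at least $(1-\rho)e^{-2u}/2$. As $\Phi(K/u)/\Phi(K/(2u))\to0$ when $K\to\infty$, assumption (A2) follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bil} P. Billingsley (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
\bibitem{BGK} F. Blasques, P. Gorgi and S. J. Koopman (2021). Missing observations in observation-driven time series models. \emph{J. Econometrics} 221, 542--568.
\bibitem{Boll} T. Bollerslev (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
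\bibitem{BB} P. Bondon and N. Bahamonde (2012). Least squares estimation of ARCH models with missing observations. \emph{J. Time Series Anal.} 33, 880--891.
\bibitem{DFH} P. Diggle, D. Farewell and R. Henderson (2007). Analysis of longitudinal data with drop-out: objectives, assumptions and a proposal. \emph{J. R. Stat. Soc. C} 56, 499--550.
\bibitem{DCB} A. Djeniah, M. Chaouch and A. A. Bouchentouf (2023). Functional conditional volatility modeling with missing data: inference and application to energy commodities. arXiv:2310.00356.
\bibitem{DG} D. Duffie and P. Glynn (2004). Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72, 1773--1808.
\bibitem{Elia} N. Elia (2005). Remote stabilization over fading channels. \emph{Systems Control Lett.} 54, 237--249.
\bibitem{Engle} R. F. Engle (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
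\bibitem{Ma} T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\bibitem{MR} N. Meddahi and E. Renault (2004). Temporal aggregation of volatility models. \emph{J. Econometrics} 119, 355--379.
\bibitem{Ple} O. Plevrakis (2021). Learning from censored and dependent data: the case of linear dynamics. arXiv:2104.05087.
\bibitem{Rubin} D. B. Rubin (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.
\bibitem{Sch} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry (2007). Foundations of control and estimation over lossy networks. \emph{Proc. IEEE} 95, 163--187.
\bibitem{Tsy} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{WCD} D. C. H. Wee, F. Chen and W. T. M. Dunsmuir (2023). Estimating GARCH(1,1) in the presence of missing data. \emph{Ann. Appl. Stat.} 17(3).
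\bibitem{WWW} S. Wu, Y. Wei and K. Wang (2026). Latent-driven imputation and forecasting for partially observed time series (LIFTS). arXiv:2610.03916.
\bibitem{ZTSK} G. Zhang, G. Tang, L. Scott and R. T. Krafty (2025). Stochastic volatility under informative missingness. arXiv:2501.15297.
\end{thebibliography}

\end{document}
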